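# How Many Comparisons Certify a Gradient? The Dimension Factor in the Amplitude Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many Bradley–Terry comparisons decide whether the gradient of a smooth function at a given point has norm at most $\varepsilon$ or at least $2\varepsilon$? The recent amplitude law places the answer between $1+a^{-2}$ and $1+n^2a^{-2}$, where $a$ is the amplitude of the question and $n$ is the dimension. We show that it is $\Theta((1+na^{-2})\log(1/\delta))$ for every dimension, noise level and error probability $\delta$, whether or not the verifier adapts. We then allow an arbitrary relative gap $\eta$ between the hypotheses, which also covers an uncertain noise scale. Nonadaptive verification costs $\Theta((\eta^{-2}+na^{-2})\log(1/\delta))$. For bounded scale uncertainty, adaptivity replaces $n$ by $1+n\eta^2$, up to powers of $\log(1/\eta)$ that cannot all be removed.

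> *"Nature … will best respond to a logical and carefully thought out questionnaire."*
> —R. A. Fisher, *The Arrangement of Field Experiments* (1926)

## 1 Introduction

An optimizer trained on preferences never sees its objective $f\colon\mathbb R^n\to\mathbb R$. In the Bradley–Terry model it submits a pair $(x,y)$ and receives an independent sign $Y$ with
$$\mathbb P(Y=1)=\sigma\big(\beta(f(x)-f(y))\big),\qquad \sigma(z)=1/(1+e^{-z}).\tag{1.1}$$
To stop with a guarantee at $\bar x$, it must use these signs to tell $\|\nabla f(\bar x)\|\le\varepsilon$ from $\|\nabla f(\bar x)\|\ge c'\varepsilon$.

The paper *How Loud Is a Gradient?*, cited as [AL], measures this question by its amplitude $a$, the smallest uniform change of $\beta f$ that reverses the answer. It proves that order $a^{-2}$ comparisons are necessary. Its verifiers use $n^2$ times as many when $\beta$ is known and about $n^3$ times as many when it is not. *Which power of the dimension is right, and does it depend on adaptivity?*

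**Three ways to change an answer.** One can rescale the whole objective, lengthen its gradient locally, or add a small sideways component. If the hypotheses differ by a relative gap $\eta$, detecting these changes costs $\eta^{-2}$, $a^{-2}$ and $n\eta^2a^{-2}$ comparisons. Their sum is essentially the whole cost.

- *The dimension factor is $n$* (Section 3). For $c'=2$ and known $\beta$, we improve both ends of the interval in [AL, Theorem 4.1] until they meet (Theorem 3.1).
- *Consistent judges still charge for the gap* (Section 3). For large $\beta$ the cost is of order $\eta^{-2}$ in every dimension (Theorem 3.2). This answers the question in [AL, Remark C.3].
- *Adaptivity pays when the gap is narrow* (Section 4). It saves a factor of up to $\min\{n,\eta^{-2}\}$, apart from logarithms (Theorems 4.1 and 4.2).

**Relation to prior work.** The problem, the amplitude and the bound $\Omega(a^{-2})$ are due to [AL]. Chen et al. (2026) show that estimating the whole gradient from such comparisons takes $\Theta(n^2\varepsilon^{-4})$ queries, so verification is cheaper by a factor $n$. Tao et al. (2024) test the direction of a gradient with exact comparisons.

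The closest results concern *linear* functions with Gaussian noise. There Maiti et al. (2026) estimate the norm with a number of queries linear in $n$. Meisami (2026) gives a matching lower bound and a two-stage estimator, and shows that adaptivity gains only a logarithm over randomized fixed designs. Our problem also has curvature and a saturating link, and curvature makes the gain polynomial.

Several tools are borrowed:

- Concentration of finite differences follows Shamir (2017) and Akhavan et al. (2024).
- Averaging divergences over hidden coordinates is standard in adaptive sensing (Arias-Castro et al., 2013).
- Our telescoping sum combines multilevel Monte Carlo (Giles, 2008) with sparse-grid truncation (Smolyak, 1963).
- The unbiased logit estimate is inverse binomial sampling (DeGroot, 1959; van Opheusden et al., 2020). Chayti et al. (2026) use a close variant for comparisons.
- Lee & Wadhwa (2026) bound the Fisher information about the scale of a Gaussian prior under adaptive queries with Gaussian noise. Lemma D.1 is a logistic, anisotropic counterpart.

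**Table 1.** Orders at fixed confidence and bounded scale ratio. In the last two rows, the upper bound of [AL] omits logarithms and assumes $f(\bar x)-\inf f\le\Delta$.

| Question | Lower bound in [AL] | Upper bound in [AL] | This paper |
|---|---|---|---|
| Known scale, $c'=2$ | $1+a^{-2}$ | $1+n^2a^{-2}$ | $\Theta(1+na^{-2})$ |
| General gap, nonadaptive | $1+a^{-2}$ | $n^3a^{-2}+n^2L\Delta/(\varepsilon\eta)^2$ | $\Theta(\eta^{-2}+na^{-2})$ |
| General gap, adaptive | $1+a^{-2}$ | as above | $\eta^{-2}+(1+n\eta^2)a^{-2}$, within $\ln^5(e/\eta)$ |

For known scale, $c'=2$ and small $a$, [AL] also proves the nonadaptive lower bound $\Omega((n-1)a^{-2})$.

## 2 The verification geometry

**Notation.** A function is *$L$-smooth* if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. $Z$ is a standard Gaussian vector in $\mathbb R^n$, and $\|F\|_p=(\mathbb E|F(Z)|^p)^{1/p}$.

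**Definition 2.1 (Verification).** A verifier is given $\bar x,L,\varepsilon,c'$, an error probability $\delta\le1/3$, and an interval $[\beta_{\min},\beta_{\max}]$ containing $\beta$. For every $L$-smooth $f$, with probability at least $1-\delta$, it must accept if $\|\nabla f(\bar x)\|\le\varepsilon$ and reject if $\|\nabla f(\bar x)\|\ge c'\varepsilon$. It may randomize and query arbitrary pairs. Let $N$ be the least worst-case budget. Let $N_{\rm na}\ge N$ be the least budget when all pairs are chosen before any answer is seen.

Put $\rho=\beta_{\max}/\beta_{\min}$. Verification is impossible when $\rho\ge c'$ [AL, Theorem 5.1], so we assume $\rho<c'$ and write
$$\eta=1-\frac{\rho}{c'},\qquad a=\frac{\beta_{\min}\varepsilon^2(c'-\rho)^2}{2(1+\rho)L},\qquad \ell=\ln\frac1\delta,\qquad \Gamma=\ln\frac e\eta .$$
Here $a$ is the amplitude computed in [AL, Proposition 3.1].

**Natural units.** Let $G=\beta_{\min}c'\varepsilon$. The *potential* of an instance is $\phi(x)=\beta f(\bar x+x/G)$, and $g=\nabla\phi(0)$. Set
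$$\lambda=\frac{\beta_{\max}L}{G^2},\qquad \lambda_0=\frac\lambda\rho,\qquad\text{so that}\qquad \frac{\eta^2}{4a}\le\lambda\le\frac{\eta^2}{2a}.\tag{2.1}$$
Every potential is $\lambda$-smooth. Accept instances have $\|g\|\le1-\eta$, and reject instances have $\|g\|\ge1$. Conversely, a $\lambda$-smooth $\phi$ with $\|g\|\le1-\eta$ is an accept instance at scale $\beta_{\max}$. A $\lambda_0$-smooth $\phi$ with $\|g\|\ge1$ is a reject instance at scale $\beta_{\min}$.

Let $\psi(x)=(\phi(x)-\phi(-x))/2$. This function is odd and $\lambda$-smooth, with $\nabla\psi(0)=g$. A *read at $x$* is the query $(x,-x)$ in these units, and its answer has mean $\tanh\psi(x)$.

## 3 One factor of the dimension

**Theorem 3.1 (Known-scale verification).** *If $\beta$ is known and $c'=2$, then for all $n\ge1$, all $\beta,\varepsilon,L>0$ and all $\delta\le1/3$,*
$$N\asymp N_{\rm na}\asymp\Big(1+\frac{nL^2}{\beta^2\varepsilon^4}\Big)\ln\frac1\delta .$$

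This is the case $\rho=1$, $\eta=1/2$ of the next result, proved in Appendices A and B.

**Theorem 3.2 (Every gap).** *For all parameters with $\rho<c'$,*
$$\text{(i)}\quad N_{\rm na}\asymp\Big(\frac1{\eta^2}+\frac n{a^2}\Big)\ell,\qquad\qquad\text{(ii)}\quad N\ge c\Big(\frac1{\eta^2}+\frac1{a^2}+\frac{n\eta^2}{\rho^2a^2}\Big)\ell .$$

**Probing farther out.** At distance $s$ in a random direction, the linear part of $\psi$ has size $s/\sqrt n$. Its Taylor remainder can reach $\lambda s^2/2$, which leads [AL] to radii of order $1/(\lambda\sqrt n)$. But the remainder is odd and has a small gradient, so its typical size is only $\lambda s^2/\sqrt n$. The radius can therefore be $\sqrt n$ times larger, which saves a factor $n$ in comparisons.

**Hiding sideways.** A component of length $\sqrt{2\eta}$ orthogonal to the gradient turns an accept instance into a reject instance. It can be confined to a small ball and can point along any coordinate. On the accept instance nothing indicates which coordinate to examine, so even an adaptive verifier must examine them all.

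**Saturation.** Once $a\ge\eta\sqrt n$, both complexities are of order $\ell/\eta^2$. At fixed $c'$, the saturated cost thus grows as $(c'-\rho)^{-2}$ and does not depend on $n$.

## 4 When the gap is narrow

As $\eta$ shrinks, the two parts of Theorem 3.2 separate. Adaptive verifiers nearly attain the smaller one.

**Theorem 4.1 (Adaptive verification).** *For every integer $J\ge1$,*
$$N\le CJ^3\Big(\frac1{\eta^2}+\frac{J^2+n\eta^{2-2/J}}{a^2}\Big)\ell .$$

**Theorem 4.2 (Logarithms are necessary).** *For all parameters with $\rho<c'$, we have $N\ge c\,n\eta^2\Gamma^2/(\rho^2a^2)$.*

The proofs are in Appendices C and D. Combining Theorem 3.2(ii) with Theorem 4.1, first at $J=\lceil\Gamma\rceil$ and then at fixed $J$, gives the following.

**Corollary 4.3 (A two-sided law).** *Let $V=\big(\eta^{-2}+(1+n\eta^2)a^{-2}\big)\ell$.*

*(a) If $\rho\le2$, then $cV\le N\le C\Gamma^5V$.*

*(b) For any $\rho<c'$, if $n\le\eta^{-2+2/J}$, then $N$ has order $(\eta^{-2}+a^{-2})\ell$, with constants depending only on $J$.*

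Thus for $\eta\le1/n$ an adaptive verifier pays no dimension factor, while a nonadaptive one still pays $n/a^2$.

**The idea.** Suppose that $\psi$ is linear. Read it at $rZ_1,\dots,rZ_m$ and form $W=m^{-1/2}\sum_iY_iZ_i$. This vector is roughly $\mathcal N(\sqrt m\,rg,I)$. When $\sqrt m\,r\approx1/\eta$, the single number $\langle g,W\rangle$ determines $\|g\|^2$ to accuracy $\eta$, even though $W$ may be almost orthogonal to $g$. A second stage measures this number.

With curvature, different radii see different averaged gradients. Large radii are cheap to read but biased. Small radii are expensive but contribute only small corrections. The verifier applies the two-stage measurement to the corrections between $J+1$ radii.

## 5 Discussion and conclusion

At a fixed gap, a stationarity certificate costs one factor of the dimension, and a design chosen in advance is optimal. Near the edge $\rho=c'$, where verification becomes impossible, adaptivity removes that factor.

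Our upper bounds need no bound on $f(\bar x)-\inf f$. The lower bounds hold even under the promise $f(\bar x)-\inf f\le C(c'\varepsilon)^2/L$, because every hard potential has $\phi(0)-\inf\phi\le C/\lambda_0$. The bound $c\ell/\eta^2$ already holds with budget $(c'\varepsilon)^2/(2L)$, the smallest allowed in [AL].

Two gaps remain, both for adaptive verifiers. For small $\eta$ the logarithms are not determined: at fixed confidence, the power of $\Gamma$ on the dimension term lies between $2$ and $3$. For large $\rho$, the lower bound on that term loses a factor $\rho^2$. Neither gap affects Theorem 3.1 or Theorem 3.2(i).

## Roadmap to the appendix

Appendices A and B prove Theorem 3.2, Appendix C proves Theorem 4.1, and Appendix D proves Theorem 4.2. All work in natural units. We use the following standard facts (Boucheron et al., 2013).

- **(P)** The Gaussian Poincaré inequality: $\operatorname{Var}F(Z)\le\mathbb E\|\nabla F(Z)\|^2$.
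- **(G)** Gaussian concentration: $\mathbb Ee^{F(Z)}\le\exp(\mathbb EF(Z)+\operatorname{Lip}(F)^2/2)$.
- **(ES)** The Efron–Stein inequality: the variance of a function of independent variables is at most the sum of its expected conditional variances in each variable.

For upper bounds it suffices to reach error $1/4$, since a majority of $C\ell$ independent runs then has error at most $\delta$.

## A The nonadaptive verifier

We separate $\|g\|\le1-\eta$ from $\|g\|\ge1$ with error $1/20$, using $C(\eta^{-2}+n\lambda^2\eta^{-4})$ reads. By (2.1), this proves the upper bound in Theorem 3.2(i).

**Step 1 (the remainder).** For $r>0$ let $R(z)=\psi(rz)-r\langle g,z\rangle$. It is odd, hence centered, and $\|\nabla R(z)\|\le\lambda r^2\|z\|$. Applying (P) to $R^2$ and then to $R$ gives
$$\|R\|_4^4\le\|R\|_2^4+4\|R\|_4^2\|\nabla R\|_4^2\le5\|R\|_4^2\|\nabla R\|_4^2 .$$
Since $\mathbb E\|Z\|^4\le3n^2$, it follows that $\|R\|_4\le3\lambda r^2\sqrt n$.

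**Step 2 (the link).** Let $\zeta\sim\mathcal N(0,1)$ and $A(t)=(\mathbb E\tanh^2(t\zeta))^{1/2}$. This function increases on $[0,\infty)$ and satisfies $A(t)\le t$. Put $\kappa=\mathbb E[\zeta\tanh\zeta\operatorname{sech}^2\zeta]>0$. For $0<t\le1$, concavity of $\tanh$ on $[0,\infty)$ gives
$$A(t)A'(t)=\mathbb E[\zeta\tanh(t\zeta)\operatorname{sech}^2(t\zeta)]\ge\kappa t.$$
Hence $A'\ge\kappa$ on $(0,1]$. For every $t\ge0$ we then have $(\mathbb E\tanh^4(t\zeta))^{1/4}\le2\min\{t,1\}\le CA(t)$.

**Step 3 (separation).** Choose
$$r=\min\Big\{1,\frac{\kappa\eta}{12\lambda\sqrt n}\Big\},\qquad d=\frac{\kappa\eta r}4,\qquad \tau=A(r)-2d\in[\kappa r/2,\,r].$$
Let $M(z)=\tanh\psi(rz)$ and $\nu=\|M\|_2$. By Step 1, $M$ is within $d$ of $\tanh(r\langle g,\cdot\rangle)$ in $L^4$. Therefore
$$|\nu-A(r\|g\|)|\le d,\qquad \|M\|_4\le C(\nu+\tau).$$
By Step 2, $\nu\le\tau-d$ if $\|g\|\le1-\eta$, and $\nu\ge\tau+d$ if $\|g\|\ge1$. In both cases $\nu+\tau\le|\nu-\tau|+2\tau\le C|\nu-\tau|/\eta$, so
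$$|\nu^2-\tau^2|\ge c\eta(\nu+\tau)^2.\tag{A.1}$$

**Step 4 (the test).** Draw $Z$ and take two batches of $k=\lceil r^{-2}\rceil$ reads at $rZ$. Let $S$ be the product of the two batch means. Then $\mathbb ES=\nu^2$. Since $1/k\le C\tau^2$,
$$\mathbb ES^2\le\mathbb E(M(Z)^2+1/k)^2\le C(\nu+\tau)^4 .$$
Average $\lceil C/\eta^2\rceil$ independent copies of $S$, and reject if the average exceeds $\tau^2$. By (A.1) and Chebyshev's inequality, the error is at most $1/20$. All queries are chosen in advance, and there are at most $C\eta^{-2}r^{-2}$ of them. ∎

## B Three lower bounds

**Step 0 (divergences and bumps).** For logits $u,v$,
$$\mathrm{KL}\big(\mathrm{Bern}\,\sigma(u)\,\|\,\mathrm{Bern}\,\sigma(v)\big)=\int_u^v(v-s)\sigma'(s)\,ds\le\frac{(u-v)^2}8.\tag{B.1}$$
Let $P_\phi$ be the transcript law of a verifier with $T$ queries $(x_t,y_t)$, including its private randomness. As in [AL, Lemma B.4], the chain rule gives
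$$\mathrm{KL}(P_\phi\|P_{\phi+b})\le\frac18\,\mathbb E_\phi\sum_{t=1}^T(b(x_t)-b(y_t))^2.\tag{B.2}$$
If the two potentials require opposite answers, data processing bounds the left side below by $(1-2\delta)\ln\frac{1-\delta}\delta\ge\ell/5$.

Define the $C^1$ map $B(x)=(1-\|x\|^2)_+^2\,x$. For a unit vector $w$, the function $\langle w,B\rangle$ has gradient $w$ at the origin and vanishes outside the unit ball. Inside the ball its Hessian is
$$-4(1-\|x\|^2)\big(wx^\top+xw^\top+\langle w,x\rangle I\big)+8\langle w,x\rangle xx^\top,$$
whose norm is at most
$$12\|x\|-4\|x\|^3\le\min\{8,12\|x\|\}.\tag{B.3}$$
So $b_i(x)=sR\,B_i(x/R)$ has gradient $se_i$ at the origin and is $(8s/R)$-smooth. Since $\|B\|\le1$,
$$\sum_{i=1}^n(b_i(x)-b_i(y))^2\le4s^2R^2\qquad\text{for all }x,y.\tag{B.4}$$

**Step 1 (rescaling).** Take the reject potential $\phi=x_1+\lambda_0\|x\|^2/2$. If $\eta\le1/2$, compare it with the accept potential $(1-\eta)\phi$. By (B.1) and $\sigma'(s)\le e^{-|s|}$, a query with logit $u$ under $\phi$ contributes at most $\frac12\eta^2u^2e^{-|u|/2}\le2\eta^2$ to the divergence. If $\eta>1/2$, compare $\phi$ with the zero potential, so that each query contributes at most $\ln2\le3\eta^2$. Either way, $T\ge c\ell/\eta^2$.

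**Step 2 (changing the length).** Take $s=\eta$ and $R=16\eta/\lambda$. For each $i$, the potential $\phi_i=x_i+\lambda_0\|x\|^2/4$ is a reject instance, and $\phi_i-b_i$ is an accept instance. Here $sR\le Ca$ by (2.1). Using (B.2) and (B.4) for one index gives $T\ge c\ell/a^2$.

If the verifier is nonadaptive, the law of its queries does not depend on $i$. Summing (B.2) over $i$ and using (B.4) then gives $n\ell/5\le Ts^2R^2/2$. Hence $T\ge cn\ell/a^2$.

**Step 3 (a sideways component).** Take $s=\sqrt{2\eta}$, $R=16s/\lambda_0$, and the accept potential $\phi=(1-\eta)x_1+\lambda_0\|x\|^2/4$. Each $\phi+b_i$ is $\lambda_0$-smooth, and its squared gradient norm at the origin is at least $(1-\eta)^2+2\eta\ge1$. It is therefore a reject instance.

All $n$ expectations in (B.2) are now taken under the same law $P_\phi$, even for an adaptive verifier. Summing gives $n\ell/5\le512\,T\eta^2/\lambda_0^2$. By (2.1), $T\ge cn\eta^2\ell/(\rho^2a^2)$.

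Steps 1–3 prove the lower bounds in Theorem 3.2. ∎

## C The adaptive verifier

### C.1 Sums of tilted Gaussians

The following lemma uses Lindeberg's replacement method.

**Lemma C.1.** *Let $M\colon\mathbb R^n\to[-1,1]$ be odd, with $\mu=\|M\|_2$ and $v=\mathbb E[ZM(Z)]$. Let $V_1,\dots,V_m$ be independent, each with density $1+M$ relative to the standard Gaussian. For $\alpha>0$ put $X=\alpha\sum_iV_i$ and $h=\alpha\sqrt m$.*

*(a) For Lipschitz $F$,*
$$|\mathbb EF(X)-\mathbb EF(hZ)|\le m\alpha\mu\operatorname{Lip}(F),\qquad \operatorname{Var}F(X)\le2h^2\operatorname{Lip}(F)^2.$$

*(b) If $F$ is also $\Lambda'$-smooth, then*
$$\big|\mathbb EF(X)-\mathbb EF(hZ)-m\alpha\langle\mathbb E\nabla F(hZ),v\rangle\big|\le\Lambda'm\alpha\mu\,(\alpha\sqrt n+m\alpha\mu).$$

*Proof.* Let $S_i=\alpha(\sum_{l<i}V_l+\sum_{l>i}Z_l)$, where the $Z_l$ and $Z$ are independent standard Gaussians, independent of the $V_l$. Replacing one summand at a time gives
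$$\mathbb EF(X)-\mathbb EF(hZ)=\sum_{i=1}^m\mathbb E[M(Z)F(S_i+\alpha Z)].\tag{C.1}$$
Since $M$ is centered, Cauchy–Schwarz and (P) bound each term by $\mu\alpha\operatorname{Lip}(F)$. This proves the first claim of (a). Partial sums give the same bound with any $S_i+\alpha Z$ in place of $X$.

The density of $V_i$ is at most $2$, so $\operatorname{Var}F(s+\alpha V_i)\le2\operatorname{Var}F(s+\alpha Z)\le2\alpha^2\operatorname{Lip}(F)^2$ for fixed $s$. Now (ES) gives the second claim.

For (b), let $u(s)=\mathbb E\nabla F(s+\alpha Z)$. The gradient of $z\mapsto F(s+\alpha z)-\alpha\langle u(s),z\rangle$ has mean square at most
$$\alpha^2\,\mathbb E\|\nabla F(s+\alpha Z)-\nabla F(s)\|^2\le\Lambda'^2\alpha^4n.$$
By Cauchy–Schwarz and (P), the $i$th term of (C.1) is within $\mu\Lambda'\alpha^2\sqrt n$ of $\alpha\langle\mathbb E\nabla F(S_i+\alpha Z),v\rangle$. Since $\|v\|\le\mu$, the function $\langle\nabla F,v\rangle$ is $\Lambda'\mu$-Lipschitz. The partial-sum form of (a) therefore lets us replace $S_i+\alpha Z$ by $hZ$, with further error $m\alpha^2\mu^2\Lambda'$. Summing over $i$ proves (b). ∎

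### C.2 Proof of Theorem 4.1

**Step 0 (a bounded gradient).** First run the test of Appendix A on $\phi(x/2)$ with gap $1/2$, and reject if it rejects. This separates $\|g\|\le1$ from $\|g\|\ge2$ with error $1/20$ and cost $C(1+n\lambda^2)$. It remains to analyze the case $\|g\|\le2$.

Following Carmon et al. (2020), squash the queries by $\pi(x)=wx$, where $w=(1+\lambda^2\|x\|^2)^{-1/2}$. We have $\|\pi\|\le1/\lambda$ and $D\pi=wI-\lambda^2w^3xx^\top$. Thus $\|D\pi\|\le1$, and differentiating once more gives $\|D^2\pi\|\le6\lambda$.

Hence $\Psi=\psi\circ\pi$ is odd, $3$-Lipschitz and $\Lambda$-smooth with $\Lambda=19\lambda$, and $\nabla\Psi(0)=g$. From now on a read at $x$ is made at $\pi(x)$, so it has mean $\tanh\Psi(x)$.

**Step 1 (unbiased values).** Fix $x$ and put $p=\sigma(2\Psi(x))$. Let $T_+$ count the reads before the first answer $+1$. Let $H_t=\sum_{i\le t}1/i$, with $H_0=0$. From $\mathbb P(T_+\ge i)=(1-p)^i$ we get $\mathbb EH_{T_+}=-\ln p$ and
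$$\mathbb EH_{T_+}^2=\sum_{i\ge1}(1-p)^i\Big(\frac{2H_{i-1}}i+\frac1{i^2}\Big)=\ln^2p+\sum_{i\ge1}\frac{(1-p)^i}{i^2}.$$
Define $T_-$ likewise for the answer $-1$, on an independent run. The *value estimate* $(H_{T_-}-H_{T_+})/2$ has mean $\Psi(x)$ and variance at most $1$. Its expected cost is $1/p+1/(1-p)=2+2\cosh(2\Psi(x))$.

**Step 2 (the radii).** With a small absolute constant $c_1$ fixed below, set
$$\xi=\frac{c_1\eta}J,\quad q=\xi^{-1/J},\quad K=\max\Big\{6,\;q\Lambda\sqrt n,\;\frac\Lambda\xi\Big\},\quad m=\Big\lceil\frac{K^2}{\xi^2}\Big\rceil,\quad r_j=\frac{q^{-j}}K$$
for $0\le j\le J$. Write $\Psi_s(x)=\mathbb E\Psi(x+sZ)$ and $g_j=\nabla\Psi_{r_j}(0)$. Put $d_0=g_0$ and $d_j=g_j-g_{j-1}$. Smoothness gives
$$\sup_x\|\nabla\Psi_s(x)-\nabla\Psi_{s'}(x)\|\le\Lambda\sqrt n\,|s-s'|\le q^{-k-1}\qquad\text{for }s,s'\in[0,r_k].\tag{C.2}$$
In particular, $\|g-g_J\|\le\xi$, $\|d_j\|\le q^{-j}$ for $j\ge1$, and $\|g_i-g_k\|\le q^{-k}$ for $i\ge k$.

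Consider the identity
$$\|g_J\|^2=\langle d_0,g_0\rangle+\sum_{j=1}^J\big(\langle d_j,g_j\rangle+\langle d_j,g_{j-1}\rangle\big).$$
Replace each $\langle d_j,g_i\rangle$ in the sum by $\langle d_j,g_k\rangle$ with $k=\min\{i,J-j\}$. Each replacement costs at most $q^{-j}q^{-(J-j)}=\xi$. We obtain a list $\mathcal L$ of $2J+1$ pairs $(j,k)$, possibly with repeats, such that
$$\Big|\,\|g\|^2-\sum_{(j,k)\in\mathcal L}\langle d_j,g_k\rangle\Big|\le(2J+5)\xi,\qquad k\le j,\qquad j+k\le J.\tag{C.3}$$

**Step 3 (the estimator for one pair).** Fix $(j,k)\in\mathcal L$. Put $\alpha=1/(Kmr_k)$ and $h=\alpha\sqrt m$. By (C.3),
$$h=q^k/\sqrt m\le q^k\xi/K=r_{J-k}\le r_j.\tag{C.4}$$
So $s_i=(r_i^2-h^2)^{1/2}$ is defined for $0\le i\le j$. The estimator has three parts, each using fresh randomness.

1. Read once at each of $r_kZ_1,\dots,r_kZ_m$, obtaining $Y_1,\dots,Y_m$. Set $X=\alpha\sum_iY_iZ_i$.
2. At each of $m$ new points $r_kZ$, take two reads $Y,Y'$. Let $\hat\omega$ be the average of $1-YY'$, clipped to $[3/4,1]$.
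3. Average $m$ value estimates at points $X+s_jZ$, with a new $Z$ each time. If $j\ge1$, subtract the corresponding average for $s_{j-1}$. Call the result $\hat D$.

The estimate of $\langle d_j,g_k\rangle$ is $K\hat D/\hat\omega$.

**Step 4 (the link acts as a scalar).** Let $M(z)=\tanh\Psi(r_kz)$. As $M$ is odd, $Y_iZ_i$ has Gaussian-relative density
$$\tfrac12(1+M(z))+\tfrac12(1-M(-z))=1+M(z).$$
Thus Lemma C.1 applies to $X$. By (P), $\mu\le3r_k\le1/2$, and so $m\alpha\mu\le3/K$.

Let $\omega=1-\mu^2\in[3/4,1]$. Since $\mathbb E[YY']=\mu^2$, we have $\mathbb E|\hat\omega-\omega|\le m^{-1/2}\le\xi$. Gaussian integration by parts gives
$$v/r_k=\mathbb E\big[(1-M(Z)^2)\nabla\Psi(r_kZ)\big].$$
For a unit vector $e$, (P) bounds the standard deviation of $\langle e,\nabla\Psi(r_kZ)\rangle$ by $\Lambda r_k\le\xi$. Its covariance with $1-M(Z)^2\in[0,1]$ is therefore at most $\xi$ in absolute value. Hence
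$$\|v/r_k-\omega g_k\|\le\xi.\tag{C.5}$$

**Step 5 (accuracy).** Let $D=\Psi_{s_j}-\Psi_{s_{j-1}}$, omitting the second term if $j=0$. This function is odd and $2\Lambda$-smooth. It is $3q^{-j}$-Lipschitz, by Step 0 if $j=0$ and by (C.2) otherwise. Since $s_i^2+h^2=r_i^2$, we have $\mathbb E\nabla D(hZ)=d_j$.

There are three errors to control.

- *Bias.* By (C.4), $\alpha\le\xi/K^2$, so $\Lambda\alpha\sqrt n\le\xi$. Lemma C.1(b) and $\mathbb ED(hZ)=0$ give
$$|K\,\mathbb ED(X)-\langle d_j,v/r_k\rangle|\le6\Lambda(\alpha\sqrt n+3/K)\le24\xi.$$
- *Randomness of $X$.* Lemma C.1(a), (C.4) and $k\le j$ give $K^2\operatorname{Var}D(X)\le18K^2h^2q^{-2j}\le18\xi^2$.
- *Measurement noise.* Given $X$, each value estimate has variance at most $1+9s_i^2\le2$, by Step 1 and (P). So $K\hat D$ has conditional mean $KD(X)$ and conditional variance at most $4K^2/m\le4\xi^2$.

With (C.5), these bounds give $\mathbb E|K\hat D-\omega\langle d_j,g_k\rangle|\le C\xi$. Since $\hat\omega\ge3/4$ and $|\langle d_j,g_k\rangle|\le9$,
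$$\mathbb E\big|K\hat D/\hat\omega-\langle d_j,g_k\rangle\big|\le C\xi.$$
Let $\hat Q$ be the sum of these estimates over $\mathcal L$. By (C.3), $\mathbb E|\hat Q-\|g\|^2|\le Cc_1\eta$, with $C$ independent of $c_1$.

The verifier rejects if $\hat Q>1-\eta/2$. The hypotheses imply $\|g\|^2\le1-\eta$ and $\|g\|^2\ge1$ respectively. For small $c_1$, Markov's inequality bounds the error by $1/20$.

**Step 6 (a worst-case budget).** Only part 3 has a random cost, and it computes at most $4J+2$ averages in total. For each of them, $\Psi_{s_i}$ is odd and $3$-Lipschitz. Also $k\le J/2$, so (C.4) gives $h\le\sqrt\xi/K$. By Lemma C.1(a),
$$|\mathbb E\Psi_{s_i}(X)|\le9/K\le3/2,\qquad \operatorname{Var}\Psi_{s_i}(X)\le\xi/2.$$
Chebyshev's inequality and a union bound show that all these values satisfy $|\Psi_{s_i}(X)|\le5/2$, except with probability $(2J+1)\xi\le3c_1\le1/20$.

Condition on vectors $X$ for which this holds. By Step 1 and (G), each value estimate has expected cost at most $2+2e^{5+18s_i^2}\le2+2e^6$. Stop the procedure, with an arbitrary answer, after $CJm$ reads. By Markov's inequality, a large $C$ adds at most $1/20$ to the error. The total error is then at most $4/20$.

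Finally, $q=(J/c_1)^{1/J}\eta^{-1/J}\le C\eta^{-1/J}$, so
$$Jm\le C\,\frac{J^3}{\eta^2}\Big(1+n\lambda^2\eta^{-2/J}+\frac{J^2\lambda^2}{\eta^2}\Big).$$
This bound also covers the cost of Step 0. Substituting (2.1) proves the theorem. ∎

## D The logarithmic lower bound

### D.1 Information about a prior variance

**Lemma D.1.** *Suppose that the query $(x,y)$ has logit $o(x,y)+\langle\theta,u(x,y)\rangle$, where $o$ and $u$ are fixed and $u$ is bounded. Let $A$ be diagonal and nonnegative. Let $P_t$ be the transcript law of an adaptive $T$-query algorithm when $\theta\sim\mathcal N(0,I+tA)$. Then*
$$\mathrm{TV}(P_0,P_1)\le\tfrac14\sqrt T\,\sup\|Au\|.$$

*Proof.* Condition on the private randomness, so that the transcript is a string $\mathbf Y$ of $T$ signs. By Cauchy–Schwarz, $\mathrm{TV}(P_0,P_1)\le\frac12\int_0^1\sqrt{\mathcal I_t}\,dt$, where $\mathcal I_t$ is the Fisher information of $P_t$.

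Fix $t$ and write $\theta=(I+tA)^{1/2}w$, with $w$ standard Gaussian. Put $F=A(I+tA)^{-1}$ and $Q=w^\top Fw$. The score of the prior is $(Q-\operatorname{tr}F)/2$, and the score of $P_t$ is its conditional mean given $\mathbf Y$. Hence
$$4\mathcal I_t=2\operatorname{tr}F^2-\mathbb E\operatorname{Var}(Q\mid\mathbf Y).\tag{D.1}$$

Fix $\mathbf Y$, which determines the queries. Let $\tilde u_i=(I+tA)^{1/2}u(x_i,y_i)$ and $H=\frac14\sum_i\tilde u_i\tilde u_i^\top$. Since $0\le\sigma'\le1/4$, the posterior density of $w$ is $e^{-U}$ with $I\preceq\nabla^2U\preceq I+H$.

Let $\bar w$ and $\Sigma$ be the posterior mean and covariance, and take expectations under the posterior. The inequality of Brascamp & Lieb (1976) states that $\Sigma\preceq\mathbb E(\nabla^2U)^{-1}$. The Cramér–Rao inequality states that $\Sigma\succeq(\mathbb E\nabla^2U)^{-1}$. Therefore $I-H\preceq\Sigma\preceq I$.

Set $z=F(w-\bar w)$ and $S=\langle\nabla U,z\rangle-\operatorname{tr}F$. Integration by parts gives $\mathbb E[S\chi]=\mathbb E\langle z,\nabla\chi\rangle$ whenever $\chi$ and $\nabla\chi$ grow polynomially. Taking $\chi=1$, $Q$ and $S$ yields $\mathbb ES=0$, $\mathbb E[SQ]=2\operatorname{tr}(F^2\Sigma)$ and
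$$\mathbb ES^2=\mathbb E[z^\top\nabla^2U\,z]+\mathbb E\langle Fz,\nabla U\rangle\le\operatorname{tr}(F^2\Sigma)+\operatorname{tr}(F^2H)+\operatorname{tr}F^2 .$$
Consequently
$$\operatorname{Var}(Q\mid\mathbf Y)\ge2\mathbb E[SQ]-\mathbb ES^2\ge2\operatorname{tr}F^2-4\operatorname{tr}(F^2H).$$
Finally, $\operatorname{tr}(F^2H)=\frac14\sum_i\|F\tilde u_i\|^2\le\frac T4\sup\|Au\|^2$. By (D.1), the same bound holds for $\mathcal I_t$. ∎

### D.2 Proof of Theorem 4.2

Let $d=n-1$, and fix a small $\eta_0$ and a large $C_0$. If $\eta\ge\eta_0$ or $d<C_0/\eta$, then $n\eta^2\Gamma^2\le C(1+n\eta^2)$, and Theorem 3.2(ii) suffices. Assume that neither holds.

**Step 1 (a bump at every scale).** Let $j$ range over the integers with $4\eta\le4^{-j}\le\sqrt\eta$. Their number $J$ satisfies $c\Gamma\le J\le1/\eta$. Put $s_j=2^{-j}$ and $R_j=96s_j/\lambda_0$. Since $\sum_js_j^2\le2\sqrt\eta$, we can define $\gamma=(1-3\eta-\sum_js_j^2)^{1/2}$.

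For $\theta=(\theta_j)$ with each $\theta_j\in e_1^\perp$, let
$$\phi_\theta(x)=\gamma x_1+\frac{\lambda_0}4\|x\|^2+\frac1{\sqrt d}\sum_js_jR_j\langle\theta_j,B(x/R_j)\rangle .$$
Let $A$ multiply block $j$ by $4\eta/(Js_j^2)\le1$. Draw $\theta\sim\mathcal N(0,I+tA)$ with $t\in\{0,1\}$.

**Step 2 (the promise holds).** By Chebyshev's inequality, all $\|\theta_j\|\le2\sqrt d$ except with probability $2J/d\le2/C_0$. On this event, (B.3) bounds the Hessian of the bump sum almost everywhere by
$$\frac{\lambda_0}4\sum_{j:\,R_j>\|x\|}\frac{\|x\|}{R_j}\le\frac{\lambda_0}2.$$
So $\phi_\theta$ is $\lambda_0$-smooth.

The variable $\|\nabla\phi_\theta(0)\|^2$ is distributed as $\gamma^2+(\sum_js_j^2+4t\eta)\chi_d^2/d$. It has mean $1-3\eta+4t\eta$ and variance at most $C\eta/d$. It is therefore within $\eta$ of its mean except with probability $C/C_0$.

For large $C_0$, with probability at least $19/20$, $\phi_\theta$ is an accept instance when $t=0$ and a reject instance when $t=1$. A correct verifier thus has
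$$\mathrm{TV}(P_0,P_1)\ge\tfrac{19}{20}\cdot\tfrac23-\big(\tfrac13+\tfrac1{20}\big)=\tfrac14.$$

**Step 3 (a query hears few scales).** The logits have the form required by Lemma D.1. Block $j$ of $u(x,y)$ is the projection onto $e_1^\perp$ of $d^{-1/2}s_jR_j\big(B(x/R_j)-B(y/R_j)\big)$.

The radii are dyadic and $\|B(x)\|\le\|x\|\mathbf 1\{\|x\|<1\}$, so $\sum_j\|B(x/R_j)\|^2\le4/3$ for every $x$. Hence
$$\|Au(x,y)\|^2\le\frac1d\Big(\frac{384\,\eta}{J\lambda_0}\Big)^2\cdot\frac{16}3 .$$
Lemma D.1 and Step 2 give $T\ge c\,dJ^2\lambda_0^2/\eta^2$. By (2.1), this is at least $c\,n\eta^2\Gamma^2/(\rho^2a^2)$. ∎
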